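# Clustered Linear Bandits in Peer to Peer Networks that Cannot Be Pruned

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ peers in $M$ clusters, each cluster facing its own $d$-dimensional linear bandit. Partners are assigned by a fresh random permutation in every round, and a contact carries $B$ bits. Most contacts are therefore with strangers from other clusters, and we determine what these contacts are worth. We give an algorithm under which the $k$-th cluster, in any chosen order, pays only its centralised regret plus the cost of learning alone for $\lceil\sqrt{dk/B}\rceil$ rounds, up to logarithmic factors. For clusters of at least $d$ agents, we prove that no algorithm does better, however it encodes or mixes its messages. With equal clusters, fixed $d$ and short messages, the extra regret per agent is of order $M^{1/4}$, against $M^{1/2}$ if strangers are ignored. A second algorithm handles unknown clusters and changing action sets.

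## 1 Introduction

Linear bandits are a standard model for recommendation, and gossip lets users' devices learn together without a server. When the users fall into clusters with different tastes, each device benefits only from the data of its own cluster.

Korda, Szörényi and Li (2016) give two algorithms for such networks. DCB treats a single cluster by averaging statistics along uniformly random permutations. DCCB treats several clusters by pruning: an agent that recognises a stranger never contacts it again, and eventually each cluster runs DCB on an overlay of its own.

Pruning requires control over who meets whom. Devices that meet by chance, or through a random peer sampling service, have no such control. We therefore keep the overlay of DCB and the clusters of DCCB, and ask *how much an agent can gain from its contacts with strangers*.

**Clustered Linear Bandits** The $N$ agents are partitioned into clusters $U^1,\dots,U^M$ of sizes $u_1,\dots,u_M$. In each round $t\le T$, agent $i\in U^k$ chooses $x_t^i$ from a compact subset $\mathcal D_t^i$ of the unit ball of $\mathbb R^d$ and observes
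$$r_t^i=(x_t^i)^\top\theta^k+\xi_t^i .$$
Here $\|\theta^k\|\le1$, and the noise variables are independent, centred and 1-subGaussian. The regret of cluster $k$ is
$$\mathcal R_T^k=\sum_{t\le T}\sum_{i\in U^k}\max_{x\in\mathcal D_t^i}(x-x_t^i)^\top\theta^k .$$
We write $F(t)=\min\{t,d\sqrt t\}$. Up to logarithms, this is the minimax regret of a lone agent over $t$ rounds.

**Gossip protocol** After the rewards of round $t$ arrive, a uniformly random permutation $\sigma_t$ is drawn independently of the past. Each pair $(i,\sigma_t(i))$ of distinct agents then holds an interactive conversation of $B$ bits. The conversations are simultaneous: each depends only on the names of its two participants and on what they knew before $\sigma_t$ was drawn. Memory, computation and shared randomness are unrestricted.

**The Distributed Volunteer Elimination Algorithm (DVE)** Waiting for a cluster-mate takes about $N/u_k$ rounds. In DVE, a random fraction $p_k$ of all agents volunteer to average the statistics of cluster $k$, which reduces the wait to $1/p_k$. Two agents volunteer together for about $\sum_kp_k^2$ clusters, so the load on a contact is quadratic in these fractions. This allows $p_k\approx\sqrt{B/(dk)}$.

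**Our main contributions** Theorems 1 and 2 determine, up to logarithmic factors, which regret guarantees the clusters can enjoy simultaneously, for known clusters and a fixed action set. The main difficulty is the lower bound, since a message that is useless on arrival may help to decode a later one. Its proof also gives a square-root delay bound for message delivery that holds under arbitrary network coding (Corollary 2). Theorem 3 extends the algorithm to the setting of DCCB, with a bound that depends on $N$ only through logarithms.

Throughout, $L=\log(3dNT)$, and $c,C$ denote positive universal constants that may change between appearances. The notation $\tilde O,\tilde\Theta$ hides powers of $L$. "With high probability" means with failure probability at most $e^{-10L}$. We intersect at most $e^{5L}$ such events, so failures add $O(1)$ to the expected regret. Conversations that would exceed $B$ bits are truncated.

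## 2 Volunteers and the DVE Algorithm

In this section the partition is known and the action set $\mathcal D$ is fixed.

**Gossip Sharing Protocol for DVE** A group of agents, identified by a *key*, wants the sum of one integer vector per member. It is served by a public set $W$ of at least $pN$ volunteers, where $1/N\le p\le 1$. Each volunteer keeps a register for this key, initially zero. There are three stages of $\lceil CL/p\rceil$ rounds each, padded to a total length $\Delta=O(L/p)$ that is a power of two.

1. *Deposit.* The first time that $\sigma_t(i)\in W$, member $i$ adds its vector to the register of $\sigma_t(i)$.
2. *Average.* Volunteers in conversation exchange their registers, rounded to multiples of $1/(8N\Delta)$. Each adds to its register a quarter of the difference between what it received and what it sent.
3. *Collect.* The first time that $\sigma_t(i)\in W$, member $i$ receives $|W|$ times the register of $\sigma_t(i)$, rounded to the nearest integer vector.

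Many keys can be served at once. Registers are sent with their keys, and zero registers are omitted.

**Proposition 1.** *The following hold with high probability.*

*(i) If the inputs have entries of size $e^{O(L)}$, every member obtains the exact sum, and each transmitted entry takes $O(L)$ bits.*

*(ii) If the volunteer sets are independent and uniformly random, of size $\lceil p_\kappa N\rceil$ for key $\kappa$, then any two agents volunteer together for $O(L+\sum_\kappa p_\kappa^2)$ keys.*

**DVE algorithm** An *elimination step of size $n$* on an active set $X\subseteq\mathcal D$ is defined as follows.

- Starting from $A_0=I$, choose $y_s\in\arg\max_{y\in X}\|y\|_{A_{s-1}^{-1}}$ by a fixed rule, and put $A_s=A_{s-1}+y_sy_s^\top$.
- Divide $y_1,\dots,y_n$ equally among the participating agents. Each plays its share and rounds its part of $\sum_s r_sy_s$ to multiples of $1/(dN)$.
- With $\hat b$ the sum of the rounded parts, put $\hat\theta=A_n^{-1}\hat b$. Delete each $x$ with $\max_{y\in X}(y-x)^\top\hat\theta>2\varepsilon(n)$, where $\varepsilon(n)=CdL/\sqrt n$.

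For a large universal constant $C_0$, let $\beta=B/(C_0dL^3)$. Give cluster $k$ a random volunteer set with $p_k=\min\{1,\sqrt{\beta/k}\}$, and let $\Delta_k$ be its summation time. The cluster then proceeds in two stages.

1. *Solo stage.* Each member starts from $\mathcal D$ and performs steps of sizes $1,2,4,\dots,\Delta_k$ alone. During the last step, the member with the smallest name broadcasts its earlier vectors $\hat b$, using a summation to which the others contribute zero. All members then reconstruct and adopt the active set that it held after its step of size $\Delta_k/2$.
2. *Joint stage.* In phase $\ell=0,1,\dots$, the cluster plays one step of size $u_k2^\ell\Delta_k$. It then spends $\Delta_k$ rounds computing $\hat b$, during which the members play arbitrary active actions.

### 2.1 Results for DVE

Define
$$\tau_k=\Big\lceil\sqrt{dk/B}\Big\rceil,\qquad \Psi_k=F(u_kT)+u_kF(\min\{T,\tau_k\}).$$
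The first term of $\Psi_k$ is the regret of one learner making all the decisions of the cluster. The second is the regret of leaving each member alone for $\tau_k$ rounds.

**Theorem 1.** *Let $B\ge C_0dL^3$, and number the clusters in any order. Then DVE satisfies $\mathbb E\mathcal R_T^k\le CL^{7/2}\Psi_k$ for every $k$.*

**Theorem 2.** *Let $\mathcal D$ be the unit ball and the noise standard Gaussian. Suppose that $B\ge\max\{d,\log_2N\}$ and that every cluster has at least $d$ members. For every algorithm, the clusters can be numbered so that*
$$\sup_{\theta^1,\dots,\theta^M}\mathbb E\mathcal R_T^k\ge c\,\Psi_k\qquad\text{for every }k.$$
*If the algorithm holds no conversations between clusters, this supremum is also at least $c\,u_kF(\min\{T,N/u_k\})$.*

Thus strangers replace the waiting time $N/u_k$ by $\tau_k$, which depends on the priority given to the cluster and not on its share of the network.

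**Corollary 1.** *Under the assumptions of both theorems, number the clusters by decreasing size. The minimax value of $\mathbb E\sum_k\mathcal R_T^k$ is $\tilde\Theta(\sum_k\Psi_k)$. For equal clusters and $d^2\le\sqrt{dM/B}\le T$, it is*
$$\tilde\Theta\Big(d\sqrt{MNT}+Nd\,(dM/B)^{1/4}\Big).$$

#### Communication Complexity

DVE needs only $\tilde O(d)$ bits per contact, and the regret bound above shows what additional bandwidth buys. The obstruction in Theorem 2 also applies to plain message delivery.

**Corollary 2.** *Split the agents into $N/2$ source–destination pairs, and give each source an independent fair bit. If $B\ge\log_2N$, then after $t$ rounds of any protocol, the expected fraction of destinations that guess their bit correctly is at most $\frac12+Ct\sqrt{B/N}$.*

#### Proof of Theorem 1

Proposition 1 is proved in Appendix A.1. We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $A_n=A_0+\sum_{s\le n}y_sy_s^\top$, with predictable $y_s$ in the unit ball. If $A_0=I$, then with probability at least $1-\delta$,
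$$\Big\|\sum_{s\le n}\xi_sy_s\Big\|_{A_n^{-1}}^2\le d\log(1+n)+2\log(1/\delta).\tag{1}$$
For any $A_0\succeq I$,
$$\sum_{s\le n}\|y_s\|_{A_{s-1}^{-1}}^2\le2\log(\det A_n/\det A_0).\tag{2}$$

**Step 1: Check the bandwidth.** A summation involves $O(dL)$ entries, so a register takes $O(dL^2)$ bits to send. Since $\sum_kp_k^2\le\beta(1+\log M)$, Proposition 1(ii) shows that a conversation carries $O(\beta L)$ registers, including deposits and collections. This is at most $B$ bits when $C_0$ is large. Hence all summations succeed, and the members of a cluster agree on their active set throughout the joint stage.

**Step 2: Control one elimination step.** The maximal width over $X$ is non-increasing in $s$, so (2) gives $\max_{x\in X}\|x\|_{A_n^{-1}}^2\le2d\log(1+n)/n$. Rounding changes the summed vector by at most 1 in norm. By (1), with high probability, $\|\hat\theta-\theta^k\|_{A_n}\le C\sqrt{dL}$. All estimates on $X$ are therefore accurate to $\varepsilon(n)$. An optimal action survives, and every survivor has gap at most $\min\{2,4\varepsilon(n)\}$.

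**Step 3: Sum the regret.** Summing over the doubling steps, the solo stage costs each member at most $CLF(\min\{T,\Delta_k\})$. Phase 0, if it is reached, costs at most
$$2\Delta_k\min\{2,4\varepsilon(\Delta_k/2)\}\le CLF(\Delta_k).$$
Phase $\ell\ge1$ is reached only if $2^{\ell-1}\Delta_k\le T$, and costs at most
$$2^{\ell+1}\Delta_k\cdot4\varepsilon(u_k2^{\ell-1}\Delta_k)\le CdL\sqrt{2^\ell\Delta_k/u_k}.$$
Together these phases cost each member at most $\min\{2T,CdL\sqrt{T/u_k}\}\le CLF(u_kT)/u_k$. Since $\Delta_k\le CL^{5/2}\tau_k$, the theorem follows. ∎

#### Proof of Theorem 2

In $t$ rounds an agent meets $O(t)$ others, each of which has received $O(Bt)$ bits. One expects that these $O(Bt^2)$ bits cannot carry $d$ useful bits for each of $m$ clusters unless $Bt^2\gtrsim dm$. This count is not a proof, because the network can react to whom the agent has already met. Steps 2 to 4 remove that dependence.

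We use a prior on the parameters, so we may fix the algorithm's random seeds and average over them at the end.

**Step 1: Bound what a lone learner can do.** For a time $t_0\ge1$, let
$$a=\min\Big\{\frac1{40\sqrt d},\sqrt{\frac d{300t_0}}\Big\}.$$
The *prior for $t_0$* is $\theta=ag$, where $g$ is standard Gaussian conditioned on $\|g\|\le40\sqrt d$. The following lemma is proved in Appendix A.1.

**Lemma 1.** *Under this prior, $\mathbb E\|g\|\ge\frac34\sqrt d$. Moreover, any action $x$ chosen by a single learner after at most $t_0$ observations satisfies*
$$\mathbb E\exp\big(\sqrt d\,x^\top g/30\big)\le e^{d/200}.$$

The regret of $x$ is $a(\|g\|-x^\top g)$. Therefore, if $\mathbb E x^\top g\le\sqrt d/4$ in each of $t_0$ rounds, the expected regret is at least
$$t_0a\sqrt d/2\ge F(t_0)/80.\tag{3}$$
By Jensen's inequality, this applies to every lone learner.

Give the clusters independent priors. Conditionally on the overlay and on the parameters and noise of the other clusters, cluster $k$ is a single learner making $u_kT$ decisions. With $t_0=u_kT$, we obtain
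$$\mathbb E\mathcal R_T^k\ge F(u_kT)/80.\tag{4}$$

For the last claim of the theorem, take $t_0=\min\{T,\lceil N/(4u_k)\rceil\}$. With probability at least $1/2$, a given member meets no cluster-mate before round $t_0$. Conditionally on any such overlay it is a lone learner, and (3) applies.

**Step 2: Describe contacts by short letters.** Fix a set $\mathcal K$ of $m$ clusters, and choose $d$ *listeners* from each. For a small constant $c_1$, let
$$t_0=\min\Big\{T,\Big\lceil c_1\sqrt{dm/B}\Big\rceil\Big\},$$
and draw all $\theta^k=ag^k$ independently from the prior for $t_0$. Fix $0\le t<t_0$.

The *input* of an agent is its parameter together with its noise sequence. Its *log* lists the names of its past partners and the transcripts of its conversations. Its name, input and log determine everything it knows, since its actions and rewards can be recomputed from them in order.

The *letter* $X_s^i$ consists of the names of $\sigma_s(i)$ and $\sigma_s^{-1}(i)$, and their logs just before the conversations of round $s$. It is blank if $\sigma_s(i)=i$. The letters of rounds $s\le t$ lie in an alphabet $\Sigma$ with $\log|\Sigma|\le CBt$.

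Given the inputs, we can simulate agent $i$ on *any* sequence of $t$ letters. In each round we reconstruct the two partners from their names, inputs and stated logs, and run their conversations with $i$. For this purpose, extend the algorithm's rules arbitrarily to logs that cannot occur. The simulation outputs an action $x^i$ for round $t+1$, and has two properties:

- On the true letters, it returns the true action.
- It uses only the inputs of $i$ and of the two partners in each letter.

**Step 3: Make the letters exchangeable.** For each round $s$, choose a uniformly random proper colouring of the nontrivial cycles of $\sigma_s$ with colours $1,2,3$. Give fixed points colour 4. Let $\mathcal F_0$ be generated by all inputs and all colourings, and let $\mathcal F_s$ also include $\sigma_1,\dots,\sigma_s$.

Let $\pi$ permute the agents of one colour $c\le3$ and fix the rest. Conjugation $\sigma_s\mapsto\pi^{-1}\sigma_s\pi$ preserves the law of $\sigma_s$ given its colouring. Since no two agents of colour $c$ are partners, it gives each such agent $i$ the former partners of $\pi(i)$. The logs are $\mathcal F_{s-1}$-measurable. Hence, given $\mathcal F_{s-1}$, the letters of the listeners of colour $c$ are exchangeable. This also holds for colour 4, whose letters are blank.

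**Step 4: Replace the network by a script.** The next proposition is the central part of the argument.

**Proposition 2.** *Consider $n$ listeners, a filtration $(\mathcal F_s)_{0\le s\le t}$ and a finite alphabet $\Sigma$. In round $s$, listener $i$ has an $\mathcal F_0$-measurable colour $c_s(i)\in\{1,\dots,q\}$ and receives an $\mathcal F_s$-measurable letter $X_s^i\in\Sigma$. Suppose that, given $\mathcal F_{s-1}$, the letters within each colour are exchangeable.*

*Call an array $z\in\Sigma^{t\times q\times2}$ a script, and let $H=2qt\log|\Sigma|$. For $\mathcal F_0$-measurable functions $\phi^i:\Sigma^t\to[0,1]$, put*
$$\phi^i[z]=2^{-t}\sum_{e\in\{1,2\}^t}\phi^i\big(z_{1,c_1(i),e_1},\dots,z_{t,c_t(i),e_t}\big).$$
*Then*
$$\mathbb E\,\frac1n\sum_i\phi^i(X_1^i,\dots,X_t^i)\le\mathbb E\max_z\frac1n\sum_i\phi^i[z]+4\sqrt{\frac{qH}n}.$$

We apply this with $n=md$, $q=4$ and $H\le CBt^2$. For a listener $i\in U^k$, take
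$$\phi^i=\frac12+\frac{(x^i)^\top g^k}{80\sqrt d},$$
where $x^i$ is the simulated action.

**Step 5: Show that one script cannot serve many clusters.** Let $S_k(z)$ be the average of $(x^i)^\top g^k$ under script $z$, taken over the listeners of cluster $k$ and over $e\in\{1,2\}^t$.

Fix $z$. It contains $8t$ letters, and so at most $16t$ partners. Call their clusters *touched*, and condition on the colourings and on all inputs of touched clusters. For a touched cluster we use $S_k(z)\le40\sqrt d$.

The remaining $S_k(z)$ are conditionally independent, and each simulation entering them is a lone learner. By Lemma 1 and Jensen's inequality, with $\lambda=\sqrt d/30$,
$$\mathbb E\exp\Big(\lambda\sum_{k\in\mathcal K}S_k(z)\Big)\le\exp\Big(\frac{md}{200}+640\lambda t\sqrt d\Big).$$
There are $e^H$ scripts, so
$$\mathbb E\max_z\sum_{k\in\mathcal K}S_k(z)\le\frac{H+md/200}{\lambda}+640t\sqrt d.$$
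Proposition 2 now bounds the average over listeners of $\mathbb E(x_{t+1}^i)^\top g^k/\sqrt d$, for the true actions, by
$$0.15+\frac{30H}{md}+\frac{640t}m+640\sqrt{\frac H{md}}.$$
We have $t<c_1\sqrt{dm/B}$ and $B\ge d$. Thus $H\le Cc_1^2md$ and $t\le c_1m$, and the display is at most $1/4$ when $c_1$ is small.

**Step 6: Sum the regret.** Sum over $t<t_0$ as in (3), and average over the choice of listeners. This gives
$$\frac1m\sum_{k\in\mathcal K}\frac{\mathbb E\mathcal R_T^k}{u_k}\ge\frac{F(t_0)}{80}\ge cF(\min\{T,\tau_m\}).\tag{5}$$
Number the clusters so that $\rho_k=\sup_\theta\mathbb E\mathcal R_T^k/u_k$ is non-decreasing. Applying (5) to the first $k$ clusters gives $\rho_k\ge cF(\min\{T,\tau_k\})$. Together with (4), this proves the theorem. ∎

#### Proof of Proposition 2

We replace the true letters by sampled ones, starting from the last round. With one sample per round, every replacement could contribute a constant variance, and the error would be larger by a factor $\sqrt t$. With two samples, the variances telescope.

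We use the permanent inequality of Carlen, Lieb and Loss (2006). For a uniform permutation $\pi$ of $\{1,\dots,r\}$ and nonnegative functions $w_i$, it states that
$$\mathbb E\prod_{i=1}^rw_i(\pi(i))\le\prod_{i=1}^r\Big(\frac1r\sum_{j=1}^rw_i(j)^2\Big)^{1/2}.\tag{6}$$

Let $\alpha=2\sqrt{qH/n}$. We may assume $0<\alpha\le1/2$, as the claim is otherwise trivial. Then $\psi(y)=y-\alpha y^2$ is 1-Lipschitz on $[0,1]$.

Let $\mu_{s,c}$ be the empirical distribution of the round-$s$ letters of colour $c$, chosen arbitrarily if that colour is unused. Given $\mathcal F_t$, draw a script $Z$ with independent entries $Z_{s,c,e}\sim\mu_{s,c}$. For a script $z$, define
$$f_{s,z}^i(x)=2^{-(t-s)}\sum_{e_{s+1},\dots,e_t}\phi^i\big(X_1^i,\dots,X_{s-1}^i,\;x,\;z_{s+1,c_{s+1}(i),e_{s+1}},\dots,z_{t,c_t(i),e_t}\big).$$
For fixed $z$ this function is $\mathcal F_{s-1}$-measurable, and it involves only the entries of $z$ after round $s$.

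Put $Y_s^i=f_{s,Z}^i(X_s^i)$ and $Y_0^i=\phi^i[Z]$. Abbreviate $f=f_{s,Z}^i$, $c=c_s(i)$ and $\mu=\mu_{s,c}$. Then
$$Y_{s-1}^i=\tfrac12\big(f(Z_{s,c,1})+f(Z_{s,c,2})\big).$$
Given $\mathcal F_t$ and the entries of $Z$ after round $s$, this has mean $\mu(f)$ and second moment $\mu(f^2)-\frac12\operatorname{Var}_\mu f$. Consequently,
$$\mathbb E\big[\psi(Y_s^i)-\psi(Y_{s-1}^i)\big]=\mathbb E\Big[\psi(f(X_s^i))-\mu(\psi\circ f)-\frac\alpha2\operatorname{Var}_\mu f\Big].\tag{7}$$
Let $G_c(z)$ be the sum of the bracket on the right over all $(s,i)$ with $c_s(i)=c$, evaluated with $f=f_{s,z}^i$. Summing (7) gives
$$\mathbb E\sum_i\big[\psi(Y_t^i)-\psi(Y_0^i)\big]=\sum_c\mathbb EG_c(Z)\le\sum_c\mathbb E\max_zG_c(z).\tag{8}$$

Now fix $z$, $c$ and $s$, and condition on $\mathcal F_{s-1}$ and $\mu=\mu_{s,c}$. By exchangeability, the letters of colour $c$ are a uniformly random ordering of a known multiset. Let $h_i=\psi\circ f_{s,z}^i-\mu(\psi\circ f_{s,z}^i)$. Then
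$$|h_i|\le1,\qquad \mu(h_i)=0,\qquad\mu(h_i^2)\le\operatorname{Var}_\mu f_{s,z}^i.$$
Use (6), and then $e^y\le1+y+y^2$ for $|y|\le1$. With $i$ ranging over the listeners of colour $c$, we get
$$\mathbb E\Big[e^{\frac\alpha4\sum_ih_i(X_s^i)}\,\Big|\,\mathcal F_{s-1},\mu\Big]\le\prod_i\mu\big(e^{\alpha h_i/2}\big)^{1/2}\le\exp\Big(\frac{\alpha^2}8\sum_i\operatorname{Var}_\mu f_{s,z}^i\Big).$$
The variance terms in $G_c(z)$ cancel the right-hand side exactly. Iterating over $s$ gives $\mathbb Ee^{\alpha G_c(z)/4}\le1$, and hence $\mathbb E\max_zG_c(z)\le4H/\alpha$.

Finally, $y-\alpha\le\psi(y)\le y$ on $[0,1]$, so (8) yields
$$\mathbb E\frac1n\sum_iY_t^i\le\mathbb E\frac1n\sum_i\phi^i[Z]+\alpha+\frac{4qH}{\alpha n}.$$
The last two terms sum to $4\sqrt{qH/n}$. ∎

#### Proofs of the Corollaries

For Corollary 1, the upper bound is Theorem 1. The bounds (4) hold simultaneously under one product prior, which gives the term $\sum_kF(u_kT)$. Write $F_k=F(\min\{T,\tau_k\})$. Applying (5) to the $m$ largest clusters shows that the minimax total regret is at least $c\,mu_mF_m$. The remaining term follows from
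$$\sum_ku_kF_k\le(1+\log M)\max_m\,mu_mF_m .$$

For Corollary 2, repeat Steps 2 to 4 with the bits as inputs and the $n=N/2$ destinations as listeners. Let $\phi^i$ indicate a correct guess. A fixed script has at most $16t$ sources among its partners. Given their bits and the colourings, the values $\phi^i[z]$ of the other destinations are independent, lie in $[0,1]$ and have mean $1/2$. Hoeffding's lemma gives
$$\mathbb E\max_z\frac1n\sum_i\phi^i[z]\le\frac12+\frac{16t}n+\sqrt{\frac H{2n}}.$$
Now apply Proposition 2 with $H\le CBt^2$. ∎

## 3 Clustering and the DVCB Algorithm

We now let the partition be unknown and the action sets change. As in Korda et al. (2016), distinct parameters are at distance at least $\gamma$, and we make the following assumption.

**(A)** Each action set is a finite list of fresh i.i.d. vectors with $\mathbb E\,xx^\top\succeq\lambda I$.

The agents know $\gamma$, $\lambda$ and $M$. Every possible key has an independent, public, random volunteer set with $p=M^{-1/2}$, so a summation takes $\Delta=O(L\sqrt M)$ rounds.

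**DVCB Naming Protocol** Put $w=\gamma/(2\sqrt d)$ and $\epsilon=w/(7(d+1))$. For $j=0,\dots,d$, grid $j$ has walls at $w(\mathbb Z+\frac j{d+1})$ in every coordinate.

1. For $n_0=\lceil CdL/(\lambda\epsilon^2)\rceil$ rounds, each agent plays the first listed action. It then forms a ridge estimate of its parameter.
2. For each grid $j$ whose walls are all more than $2\epsilon$ from its estimate, the agent takes the key $(j,\text{cell containing the estimate})$.
3. One summation per key, run in parallel, counts the holders of each key. Every agent keeps its most popular key, breaking ties by the smallest $j$.

**DVCB Algorithm** The Distributed Volunteer Confidence Ball algorithm divides the remaining time into epochs of length $\Delta$. During epoch $e$, the holders of a key sum their statistics $\sum xx^\top$ and $\sum rx$ from epochs $1,\dots,e-1$, rounded to the nearest multiples of $1/(dN)$.

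Meanwhile, each agent takes the latest completed sum, which covers the epochs up to $e-2$. It adds its own later observations, and adds $I$ to the matrix, obtaining $(\hat A,\hat b)$. It plays optimistically over the ball
$$\big\{\vartheta:\|\vartheta-\hat A^{-1}\hat b\|_{\hat A}\le C\sqrt{dL}\big\}.$$

### 3.1 Results for DVCB

**Theorem 3.** *Assume (A) for the first $n_0$ rounds. Later action sets may be arbitrary and may depend on the past. DVCB uses $O(d^2L^2)$ bits per contact, and for every $k$,*
$$\mathbb E\mathcal R_T^k=\tilde O\Big(d\sqrt{u_kT}+u_kd^{3/2}M^{1/4}+\frac{u_kd^4}{\lambda\gamma^2}\Big).$$

This is the message size of DCCB when its entries are sent with $O(L)$ bits. The bound for DCCB includes $u_k$ times the time needed to finish pruning. That time is at least of order $N-u_k$, since a contact removes at most one of an agent's strangers. Theorem 3 has no such term, although its agents never choose a partner. The proof is in Appendix A.2.

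## 4 Discussion

**Relationship to existing literature** The overlay and the distributed clustering problem come from Korda et al. (2016), who build on the centralised model of Gentile et al. (2014). Later work on cooperative bandits has reduced communication with a server (Wang et al., 2020; Amani et al., 2023) and sharpened the dependence on a fixed graph (Barnea et al., 2025; Qiu et al., 2026). In those papers the network has one common objective, so clusters do not compete for bandwidth. Recent optimal rates for clustered contexts (Lu and Zhang, 2026) concern a central learner.

The closest work is on mobile networks. Grossglauser and Tse (2002) showed the value of relaying through chance encounters. Neely and Modiano (2005) obtained delay of order $\sqrt N$ by replicating packets, together with a converse for routing and replication. Ying et al. (2008) used coding within a flow. The square-root delay for routing is thus known, and our volunteer sets also resemble probabilistic quorums (Malkhi et al., 2001).

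A regret lower bound must also cover messages that mix different flows. Such mixing can help greatly in related models, where overheard transmissions later become useful (Maddah-Ali and Tse, 2012). We know of no earlier square-root converse for random contacts that allows it. Proposition 2 supplies one. Its proof borrows two general ideas: Maurey's replacement of a distribution by a few samples, and the use of a negative quadratic offset (Rakhlin and Sridharan, 2014).

The remaining ingredients are standard. They are pairwise averaging (Boyd et al., 2006), elimination by maximal width (Valko et al., 2014), Gaussian priors for lower bounds (Rusmevichientong and Tsitsiklis, 2010), and shifted grids (Chan, 1998).

**Discussion** Our matching bounds require clusters of at least $d$ agents, which is no restriction when $d=1$. For smaller clusters we have not determined the dependence on $d$. We also do not claim that the powers of $d$ in Theorem 3 are optimal, and unlike DCCB, DVCB needs to know $\gamma$ and $M$.

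The lower bound relies on each permutation being unknown until it is used. It would be interesting to know how quickly the cost falls when the overlay is announced a few rounds ahead.

## A Supplementary Material

### A.1 Proofs of Intermediary Results for DVE

**Proof of Proposition 1.** (i) A member misses $W$ throughout a stage with probability at most $(1-p)^{CL/p}\le e^{-CL}$. So all deposits and collections take place with high probability.

Fix a coordinate. Let $v\in\mathbb R^W$ list the registers, and let $\bar v$ be the constant vector with the same mean. Without rounding, one averaging round applies $Q=I-\mathcal L/4$, where $\mathcal L$ is the Laplacian of the conversations inside $W$. All degrees are at most two, so $Q$ is symmetric and stochastic, with spectrum in $[0,1]$. Moreover,
$$\mathbb E\,v^\top\mathcal Lv=\frac1N\sum_{i,j\in W}(v_i-v_j)^2\ge2p\|v-\bar v\|^2.$$
Since $Q^2\preceq Q$, it follows that $\mathbb E\|Qv-\bar v\|^2\le(1-p/2)\|v-\bar v\|^2$. By Markov's inequality, with high probability all unrounded registers end within $1/(4N)$ of their mean.

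Rounding adds at most $1/(8N\Delta)$ per round in the maximum norm, and $Q$ does not increase that norm. Hence $|W|$ times any final register is within $3/8$ of the integer sum, and rounds to it. All magnitudes and inverse precisions are $e^{O(L)}$, so $O(L)$ bits per entry suffice.

(ii) Two given agents both volunteer for $\kappa$ with probability at most $4p_\kappa^2$, independently across keys. Their number $J$ of common keys therefore satisfies $\mathbb Ee^J\le\exp(8\sum_\kappa p_\kappa^2)$. Apply Markov's inequality and a union bound over pairs. ∎

**Proof of Lemma 1.** First let $g$ be an unconditioned standard Gaussian vector. For the learner's observations $(y_s,r_s)$, put $A=a^2\sum_sy_sy_s^\top$ and $b=a\sum_sr_sy_s$. The posterior of $g$ is Gaussian, with mean $\hat g=(I+A)^{-1}b$ and covariance $(I+A)^{-1}$. So for $\lambda>0$,
$$\mathbb E\big[e^{\lambda x^\top g}\mid\text{data}\big]\le e^{\lambda\|\hat g\|+\lambda^2/2}\le e^{3\lambda^2/2+\|\hat g\|^2/4}.$$

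Under the prior $\mathcal N(0,vI)$, the density of the data relative to pure noise is
$$\ell_v=\det(I+vA)^{-1/2}\exp\big(\tfrac12b^\top(I/v+A)^{-1}b\big).$$
Comparing eigenvalues gives
$$(I/2+A)^{-1}-(I+A)^{-1}\succeq\tfrac12(I+A)^{-2},\qquad\frac{\det(I+2A)}{\det(I+A)}\le e^{\operatorname{tr}A}\le e^{d/300}.$$
Thus $\ell_2/\ell_1\ge\exp(\|\hat g\|^2/4-d/600)$. Under the prior with $v=1$ we have $\mathbb E[\ell_2/\ell_1]=1$, so $\mathbb Ee^{\|\hat g\|^2/4}\le e^{d/600}$. Taking $\lambda=\sqrt d/30$ yields $\mathbb Ee^{\lambda x^\top g}\le e^{d/300}$.

The event $\|g\|\le40\sqrt d$ has probability at least $1-1/1600$. Conditioning on it multiplies the last bound by at most $e^{d/600}$, which proves the exponential estimate.

Finally, before conditioning, $\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt d=\sqrt{2d/\pi}$. The discarded event contributes at most $\mathbb E\|g\|^2/(40\sqrt d)=\sqrt d/40$ to this mean. The conditional mean is therefore at least $\frac34\sqrt d$. ∎

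### A.2 Proof of Theorem 3

The naming protocol costs each agent at most $2n_0$ regret in its first step. During the counting summation, let each agent run the confidence ball rule on its own data. By (1) and (2), this costs $\tilde O(d\sqrt\Delta)$. We may assume $n_0\le T$, so a key takes $O(dL)$ bits.

**Step 1: Show that each cluster finds one name.** By the matrix Chernoff bound (Tropp, 2012), an agent's first $n_0$ actions have Gram matrix at least $\lambda n_0I/2$, except with probability $de^{-\lambda n_0/8}$. By (1), every estimate is then within $\epsilon$ of its parameter with high probability.

Cells have diameter $\gamma/2$, and $\gamma/2+2\epsilon<\gamma$, so different clusters never share a key. The estimates of two cluster-mates differ by at most $2\epsilon$. If both use grid $j$, they therefore take the same key. In particular, there are at most $(d+1)M$ keys.

The walls of all the grids together are spaced $7\epsilon$ apart. Each coordinate of $\theta^k$ is thus within $3\epsilon$ of a wall of at most one grid. Some grid is excluded by none of the $d$ coordinates, and every member of the cluster uses it. The most popular keys of a member are therefore exactly those held by its whole cluster, and all members keep the same one.

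The keys are independent of the volunteer sets, so Proposition 1 applies. During counting, a conversation carries $O(d+L)$ keyed registers of $O(dL)$ bits. Afterwards it carries $O(L)$ registers of $O(d^2L)$ bits. Both totals are $O(d^2L^2)$.

**Step 2: Check the confidence balls.** Fix an agent of cluster $k$ and a round. Let $A$ be the matrix $\hat A$ without rounding. Then $\|\hat A-A\|\le1/2$, so $\hat A\succeq A/2$, and the rounding error in $\hat b$ has norm at most $1/2$. Hence
$$\|\hat A^{-1}\hat b-\theta^k\|_{\hat A}\le\sqrt2\Big(\Big\|\sum\xi x\Big\|_{A^{-1}}+2\Big).$$
The sum runs over a deterministic set of agent–round pairs, so (1) bounds the right-hand side by $C\sqrt{dL}$ with high probability. By optimism, the chosen action $x$ has regret at most $C\sqrt{dL}\,\|x\|_{A^{-1}}$.

**Step 3: Sum the widths.** Let $V_e$ be $I$ plus the cluster's Gram matrix through epoch $e$, with $V_{-1}=V_0=I$. Put $\delta_e=\log(\det V_e/\det V_{e-2})$, so that $\sum_e\delta_e\le2dL$. Throughout epoch $e$, every member has $V_{e-2}\preceq A\preceq V_e$.

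If $\delta_e\le1$, the squared widths of the whole cluster in that epoch sum to at most
$$\operatorname{tr}\big(V_{e-2}^{-1}(V_e-V_{e-2})\big)\le \exp(\delta_e)-1\le2\delta_e.$$
By Cauchy–Schwarz, the widths in all such epochs sum to at most $2\sqrt{u_kTdL}$.

If $\delta_e>1$, apply (2) to each member separately. Its squared widths in the epoch sum to at most $2\delta_e$, so its widths sum to at most $\sqrt{2\Delta\delta_e}\le\delta_e\sqrt{2\Delta}$. All such epochs contribute at most $2u_kdL\sqrt{2\Delta}$.

Multiplying both contributions by $C\sqrt{dL}$, and using $\Delta=O(L\sqrt M)$, completes the proof. ∎
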